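# How Much Can Optimal Sampling Times Save in Kalman Filtering? Logarithmic Bounds for Random and Greedy Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract—** A sensor observing a linear, time-invariant (LTI) Gaussian system may be read at only a fraction of the time steps. We ask how many samples can be saved by choosing these steps optimally rather than by tossing a coin. We assume detectability, positive definite process noise, and measurement noise of covariance $\sigma^2I$. The system may be unstable and of any order. Suppose that a schedule of rate $\rho$ estimates a scalar noiseless output with long-run mean square error $D$. We prove that independent coin tosses of rate $(1+1/\varepsilon)(2+\ln(1+\gamma))\rho$, where $\gamma=(1+\varepsilon)D/\sigma^2$, achieve error at most $(1+\varepsilon)D$. For large $\gamma$ and small $\varepsilon$ and $\rho$, no model-independent schedule improves this overhead, even in its leading constant. Against event-triggered policies the bound gains a term of order $(1+1/\gamma)\ln(e/\rho)$, and this second logarithm is also necessary. The upper bounds extend to vector sensors, and to the state error with a factor given by the gain of the noise-free observer. Finally, we bound the finite-horizon state error of the greedy algorithm without supermodularity. Its budget overhead depends on the same gain and is polylogarithmic in $1/\sigma^2$ as the noise vanishes.

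## I. INTRODUCTION

When each reading of a sensor costs energy or bandwidth, the designer of a Kalman filter must decide when to take readings. Hartman and Baras [1] formulated this as the minimization of the total mean square error (MSE) over sets of $p$ sampling times. They sought a simple schedule with a provable relation to the optimum. Their approach is through supermodularity. It requires nonnegative system matrices, isotropic disturbances, and a noise variance exceeding the squared norm of the map from all disturbances to all outputs. They left open the relaxation of these assumptions and the online problem, in which sampling may react to the measurements.

We address both questions by allowing the simple schedule more samples than the optimal one and bounding how many more it needs. Section II gives the model. Section III proves the guarantees for coin tossing and for the greedy algorithm. Section IV gives matching examples for coin tossing, and Section V concludes. The lemmas are proved in the Appendix.

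**Problem:** Find a sampling rule whose error is within a factor $1+\varepsilon$ of that of the best policy of rate $\rho$, and whose own rate exceeds $\rho$ by as small a factor as possible. We call this factor the *overhead*.

**Literature Review:** Greedy minimization of a monotone supermodular function has the guarantee of [2], but Kalman filtering costs are supermodular only under restrictive conditions [3], [4]. Approximate supermodularity [5], [6] applies more widely. The overhead in [5] is a condition number of the information matrix, which grows linearly in $1/\sigma^2$. For the related problem of selecting sensors, no constant-factor approximation exists at the exact budget unless P = NP [7].

Optimal sampling times are understood for scalar systems [8] and for exact measurements of the full state [9]. The convex relaxation is tight when sensors can be switched arbitrarily fast [10]. For random sampling, the modified Riccati equation bounds the expected covariance from above [11], and Choe and Han [12] give two-sided bounds for prescribed Poisson intensities. The advantage of event triggering was computed for first-order systems in [13], [14].

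The closest results in spirit concern universal sampling. Avron et al. [15] give a spectrum-independent sampling distribution for noncausal reconstruction, with error measured against the signal energy. Chen, Goldsmith and Eldar [16] show that random sampling is minimax for capacity loss. We know of no earlier comparison between a model-independent schedule and the optimal one, in causal MSE, that is uniform over the dynamics and the state dimension.

Several ideas in our proofs are borrowed. Lemma 2 uses a discrete form of Duncan's relation between information and causal error [17]. Lemma 3 bounds the energy of a drift by an entropy, as in [18]. Lemma 4 combines the argument of [11] with the known correspondence between erasures and additive noise [19]. The recursion in Theorem 2 resembles the one for randomly pivoted Cholesky [20]. Theorem 3(b) uses the information carried by triggering times, studied in [21].

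**Contribution:** Under the assumptions of Section II-A we prove three results.

- Coin tossing competes, in long-run error, with every offline and online policy (Theorem 1). For the output error against offline policies, the overhead depends only on $\varepsilon$, the sensor dimension, and the ratio of the competitor's own error to the noise variance.
- The greedy algorithm has a finite-horizon guarantee without sign or noise-level restrictions (Theorem 2). For a fixed system of spectral radius at most one, its overhead is polylogarithmic in the horizon.
- For scalar sensors, both logarithms in Theorem 1 are necessary, and the leading constant of the offline bound is optimal (Theorem 3).

## II. PROBLEM FORMULATION

### A. Dynamics and Measurement Model

For $k\ge0$, let
$$x_{k+1}=Ax_k+w_k,\qquad z_k=Cx_k,\qquad y_k=z_k+v_k,$$
where $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The vectors $x_0,w_k,v_k$ are independent, centered and Gaussian, with covariances $\Sigma_0\succ0$, $W\succ0$ and $\sigma^2I\succ0$. The pair $(A,C)$ is detectable and $C$ has full row rank.

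A prime denotes transposition. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathsf I$ for mutual information in nats. On a horizon $N$, we put $z=(z_0,\dots,z_{N-1})$.

### B. Sampling Policies and Costs

A policy $\pi$ produces decisions $\delta_k\in\{0,1\}$, and the estimator receives $U_k=(\delta_k,\delta_ky_k)$.

- In an *offline* policy, the decisions are independent of $(x_0,w,v)$. They may be random and may depend on the model. We identify such a policy with its set of sampling times.
- In an *online* policy, $\delta_k$ is any measurable function of $y_0,\dots,y_k$ and an independent random seed. This includes event triggering.
- *Coin tossing* $\mathcal B_q$ is the offline policy with i.i.d. decisions and $\Pr(\delta_k=1)=q$.

Let $\rho_k=\Pr(\delta_k=1)$. The state and output errors are
$$e_k=E\,|x_k-E[x_k\mid U_{\le k}]|^2,\qquad d_k=E\,|z_k-E[z_k\mid U_{\le k}]|^2 .$$
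For an offline policy these are the expected errors of the Kalman filter. Note that $d_k\le\|C\|^2e_k$. Define
$$J_N(\pi)=\frac1N\sum_{k<N}e_k,\qquad J(\pi)=\limsup_{N}J_N(\pi),\qquad D(\pi)=\limsup_N\frac1N\sum_{k<N}d_k .$$
The *rate* of $\pi$ is $\limsup_N\frac1N\sum_{k<N}\rho_k$. No policy has smaller errors than sampling at every step. In particular, $D(\pi)>0$.

### C. The Reference Sensor

All comparisons pass through a fictitious sensor that is read at every step:
$$\zeta_k=z_k+\sqrt\lambda\,n_k .$$
Here $\lambda>0$, and the $n_k$ are standard Gaussian vectors independent of everything else. Let $\mathcal F_k$ be the $\sigma$-field generated by $\zeta_0,\dots,\zeta_k$. We denote the errors of the corresponding filter by $e_k^\lambda$, $d_k^\lambda$ and $J_N^\lambda$. Since $(A,C)$ is detectable and $W\succ0$, its prediction covariance converges to a positive definite solution of the algebraic Riccati equation [22]. Hence the limits $J^\lambda=\lim e_k^\lambda$ and $D^\lambda=\lim d_k^\lambda$ exist.

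More generally, suppose that $z_j$ is observed with noise covariance $\tau_j^{-1}I$, where $\tau_j\ge0$. The posterior information matrix of $(x_0,w_0,\dots,w_{k-1})$ is affine in $\tau$. Therefore $e_k$ is convex and nonincreasing in $\tau$, and differentiating the inverse gives
$$-\frac{\partial e_k}{\partial\tau_j}=\|Q_{kj}\|_F^2,\qquad Q_{kj}=\operatorname{Cov}(x_k,z_j\mid\text{observations up to }k),\quad j\le k. \tag{1}$$

### D. The Observer Gain

The noise-free observer is the causal linear map
$$\bar x_k=E[x_k\mid z_0,\dots,z_k]=\sum_{j\le k}H_{kj}z_j .$$
Let $h$ be the norm of $H=(H_{kj})$ as an operator on square-summable sequences. It does not depend on $\sigma$, the horizon or the budget. If $C$ is invertible, then $h=\|C^{-1}\|$.

The gain is always finite. The observer's prediction covariances $P_k$ are bounded above by detectability, and bounded below because $W,\Sigma_0\succ0$. Its Kalman gains are therefore bounded. Its closed-loop matrices $F_k$ satisfy $F_kP_kF_k'=P_{k+1}-W\preceq cP_{k+1}$ for some $c<1$, so $H_{kj}$ decays geometrically in $k-j$.

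## III. MAIN RESULT

### A. Comparison Inequalities

Define
$$\psi(t)=m\ln\Big(1+\frac{t}{m\sigma^2}\Big),\qquad b(t)=\begin{cases}0&\text{for an offline policy,}\\ t\,(2m+6\ln(e/t))&\text{for an online policy.}\end{cases}$$
Both functions are concave and nondecreasing, the second on $[0,1]$. For $Z\succeq0$ of size $m$, concavity gives $\ln\det(I+Z/\sigma^2)\le\psi(\operatorname{tr}Z)$.

The first lemma bounds what one sample adds to the reference sensor. In Lemmas 1–3, the horizon $N$, the policy $\pi$ and $\lambda>0$ are arbitrary.

**Lemma 1.** *Let $\mathcal E$ be $\mathcal F_{k-1}$ or $\mathcal F_k$, and let $Z=\operatorname{Cov}(z_k\mid\mathcal E)$. Then*
$$2\,\mathsf I(z;U_k\mid\mathcal E,U_{<k})\le\rho_k\ln\det(I+Z/\sigma^2)+b(\rho_k).$$

The next two lemmas show that a policy which adds little information cannot do much better than the reference sensor.

**Lemma 2.** *The output errors satisfy*
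$$\sum_{k<N}(1-\rho_k)\,d_k^\lambda\le\sum_{k<N}d_k+\lambda\sum_{k<N}\big[\rho_k\psi(d_k^\lambda)+b(\rho_k)\big].$$

**Lemma 3.** *Suppose that $2\sum_{k<N}\mathsf I(z;U_k\mid\mathcal F_k,U_{<k})\le L$ for every reference noise variance in $[\lambda,2\lambda]$. Then*
$$J_N^\lambda\le J_N(\pi)+8h^2\lambda L/N .$$

The last lemma shows that coin tossing can replace the reference sensor.

**Lemma 4.** *If $0<q\le1$ and $q\lambda\ge D^\lambda+\sigma^2$, then $D(\mathcal B_q)\le D^\lambda$ and $J(\mathcal B_q)\le J^\lambda$.*

*Proofs:* See the Appendix.

### B. Near-Optimality of Coin Tossing

**Theorem 1.** *Let $\pi$ be a policy of rate at most $\rho\in(0,1]$, with $D=D(\pi)<\infty$. For $\varepsilon>0$, put $\gamma=(1+\varepsilon)D/\sigma^2$ and*
$$\Lambda=2+m\ln\Big(1+\frac\gamma m\Big)+\begin{cases}0&\text{if $\pi$ is offline,}\\ (1+1/\gamma)\,(2m+6\ln(e/\rho))&\text{if $\pi$ is online.}\end{cases}$$
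*Then coin tossing at rate $q=\min\{1,(1+1/\varepsilon)\Lambda\rho\}$ satisfies*
$$D(\mathcal B_q)\le(1+\varepsilon)D, \tag{2}$$
$$J(\mathcal B_q)\le J(\pi)+16h^2\varepsilon D\le\big(1+16h^2\|C\|^2\varepsilon\big)J(\pi). \tag{3}$$

*Proof:* The case $q=1$ is immediate, so let $q=(1+1/\varepsilon)\Lambda\rho<1$. Put
$$X=(1+\varepsilon)D,\qquad\lambda=(X+\sigma^2)/q .$$
Since $\sigma^2\psi(X)\le X$ and $q\le1$,
$$\rho X+\lambda\big[\rho\psi(X)+b(\rho)\big]\le\frac\rho q\,X\Lambda=\varepsilon D. \tag{4}$$

We now use time invariance. Because $d_k^\lambda\to D^\lambda$, the reference filter is asymptotically as accurate at the sampling times of $\pi$ as at any other times. Divide Lemma 2 by $N$, apply Jensen's inequality to $b$, and let $N\to\infty$. This gives
$$D^\lambda\le F(D^\lambda),\qquad F(t):=D+\rho t+\lambda\big[\rho\psi(t)+b(\rho)\big]. \tag{5}$$
The function $F$ is concave and $F(0)>0$, so $F(t)/t$ is strictly decreasing. By (4), $F(X)\le X$. Hence (5) forces $D^\lambda\le X$. Lemma 4 now applies and proves (2).

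For (3), let $\lambda'\in[\lambda,2\lambda]$. Raising the noise variance from $\lambda$ to $\lambda'$ at most doubles the error of a fixed linear estimator. Thus $d_k^{\lambda'}\le2d_k^\lambda$ and $\psi(d_k^{\lambda'})\le2\psi(d_k^\lambda)$. By Lemma 1, we may take
$$L=2\sum_{k<N}\big[\rho_k\psi(d_k^\lambda)+b(\rho_k)\big]$$
in Lemma 3. Letting $N\to\infty$ and using Lemma 4 and (4), we obtain
$$J(\mathcal B_q)\le J^\lambda\le J(\pi)+16h^2\lambda\big[\rho\psi(X)+b(\rho)\big]\le J(\pi)+16h^2\varepsilon D.\qquad\blacksquare$$

For example, suppose that the best offline schedule tracks a scalar output with error at most $\sigma^2$. Taking $\varepsilon=1$, coin tossing with $6.2$ times as many samples has at most twice that error, whatever the order or stability of the system.

Inequality (5) holds for every $\lambda$. It therefore also certifies schedules found by other methods: every offline schedule of rate at most $\rho$ satisfies
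$$D\ge\sup_{\lambda>0}\big[(1-\rho)D^\lambda-\lambda\rho\,\psi(D^\lambda)\big].$$
Each term of the supremum requires one algebraic Riccati equation.

### C. Greedy Algorithm

We return to the finite-horizon problem of [1]. For $1\le p\le N$, let
$$J^*=\min\{J_N(S):S\subseteq\{0,\dots,N-1\},\ |S|\le p\}.$$
The greedy algorithm starts from $S_0=\emptyset$. It forms $S_{i+1}$ by adding a time $j\notin S_i$ that minimizes $J_N(S_i\cup\{j\})$.

**Theorem 2.** *Let $\Gamma=\max_{k<N}\|\operatorname{Cov}z_k\|/\sigma^2$ and $\kappa=h^2(\|C\|^2+\sigma^2/J^*)$. For $\varepsilon>0$, we have $J_N(S_r)\le(1+\varepsilon)J^*$ whenever $r=N$ or*
$$N>r\ge32\,\kappa\,mp\,\ln(1+\Gamma)\Big(\frac2\varepsilon+\ln\frac{J_N(\emptyset)}{J^*}\Big). \tag{6}$$

*Proof:* The case $r=N$ is immediate, so assume (6). Put $L=mp\ln(1+\Gamma)$. Lemmas 1 and 3, applied to an optimal set, give
$$J_N^\lambda\le J^*+8h^2\lambda L/N\qquad\text{for all }\lambda>0. \tag{7}$$

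Let $T$ be a set with $\Delta:=J_N(T)-J^*>\varepsilon J^*$, and let $g$ be the largest decrease of $J_N$ obtainable by adding one time to $T$. The set $T$ corresponds to $\tau=\sigma^{-2}1_T$ in (1). Adding $j\notin T$ decreases $e_k$, for $k\ge j$, by
$$\operatorname{tr}\Big[Q_{kj}\big(\sigma^2I+\operatorname{Cov}(z_j\mid y_i,\ i\in T,\ i\le k)\big)^{-1}Q_{kj}'\Big]\ge\frac{\|Q_{kj}\|_F^2}{\sigma^2+d_j(T)} .$$
Hence $-\partial J_N/\partial\tau_j\le(\sigma^2+d_j(T))\,g$.

Choose $\lambda=N\Delta/(16h^2L)$. By (6), $N\ge64h^2\sigma^2L/(\varepsilon J^*)$, so $\lambda\ge\sigma^2$. Every entry of $\tau+\lambda^{-1}1_{T^c}$ is therefore at least $1/\lambda$. Monotonicity and convexity give
$$J_N^\lambda\ge J_N(T)-\frac g\lambda\sum_{j\notin T}(\sigma^2+d_j(T))\ge J_N(T)-\frac{gN}{\lambda}\big(\sigma^2+\|C\|^2J_N(T)\big).$$
Combining this with (7) yields
$$g\ge\frac{\Delta^2}{32\kappa L\,(J^*+\Delta)} . \tag{8}$$
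This inequality takes the place of supermodularity.

Suppose that the gap still exceeds $\varepsilon J^*$ after $r$ steps. The function $J^*/\Delta-\ln\Delta$ is convex, with derivative $-(J^*+\Delta)/\Delta^2$. By (8), it increases by at least $1/(32\kappa L)$ at each step. Its total increase is less than
$$\frac1\varepsilon+\ln\frac{J_N(\emptyset)}{\varepsilon J^*}\le\frac2\varepsilon+\ln\frac{J_N(\emptyset)}{J^*}.$$
This contradicts (6). $\blacksquare$

For a fixed plant and horizon, $J^*$ is at least a constant times $\sigma^2$ as $\sigma\to0$. So $\kappa$ stays bounded, and for fixed $\varepsilon$ the overhead is $O(\ln^2(1/\sigma))$. For a fixed plant and noise level, the overhead is bounded in $N$ when $A$ is stable, and is $O(\ln^2N)$ when $A$ has spectral radius one. For larger spectral radius, (6) is uninformative on long horizons, although Theorem 1 still applies.

## IV. WORST-CASE EXAMPLES

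In part (a) below, the schedule is chosen before the system. In part (b), it may depend on the system.

**Theorem 3.** *Fix $\varepsilon>0$.*

*(a) Fix $\eta\in(0,1)$. Let $\gamma$ be sufficiently large, and then let $\rho$ be sufficiently small. For every offline policy $T$ of rate at most*
$$q=(1-\eta)\,\rho\ln\gamma\,/\,\varepsilon,$$
*there are a system with $m=1$ and a periodic schedule $S$ of rate at most $\rho$ such that $D(S)\le2\gamma\sigma^2$ and $D(T)>(1+\varepsilon)D(S)$. The matrices $A$ and $C$ are nonnegative, and $W$ is a multiple of the identity.*

*(b) For arbitrarily small $\rho$, there are a system with $n=2$, $m=1$, $\sigma=1$ and an online policy $\pi$ of rate $\rho$ with $1/2\le D(\pi)\le2$, such that every offline policy $T$ of rate at most $q=\rho\ln(1/\rho)/(5\varepsilon)$ has $D(T)>(1+\varepsilon)D(\pi)$.*

By Theorems 1 and 3(a), the best overhead of a model-independent schedule for a scalar sensor lies between
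$$(1-o(1))\frac{\ln\gamma}{\varepsilon}\qquad\text{and}\qquad(1+\varepsilon+o(1))\frac{\ln\gamma}{\varepsilon}$$
as $\gamma\to\infty$.

*Proof of (a):* We hide a slowly unstable signal under a nearly periodic disturbance. Only a schedule matched to the period can cancel the disturbance.

Put $\theta=\eta/2$ and
$$\sigma^2=1/\gamma,\qquad a^2=\gamma^{(1-\theta)\rho},\qquad\alpha^2=e^{-\rho/\gamma},\qquad\omega=1-\alpha^2,$$
with $a,\alpha>0$. For an integer $M\in[1/\rho,(1+\theta)/\rho]$, let $\Pi_M$ be the cyclic shift of order $M$, and take
$$A=\operatorname{diag}(a,\alpha\Pi_M),\qquad C=(1,1,0,\dots,0),\qquad W=\omega I,\qquad\Sigma_0=I .$$
Then $z_k=u_k+\xi_k$, where $u$ is the unstable mode. The disturbance $\xi$ has unit variance. Its restrictions to the residue classes modulo $M$ are independent Markov chains, with correlation $\alpha^{|i-j|}$ within a class. Also $1-\alpha^{2M}\le M\omega\le2/\gamma$.

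*The periodic schedule.* Let $S$ consist of the multiples of $M$. For $k\in S$ with $k\ge M$,
$$y_k-\alpha^My_{k-M}=(1-\alpha^Ma^{-M})\,u_k+\text{noise}.$$
The process noise of $u$, the innovation of $\xi$ and the measurement noise are independent, and each contributes variance at most $2/\gamma$. For large $\gamma$, the coefficient of $u_k$ is at least $1/2$. So $u_k$ can be estimated with MSE at most $24/\gamma$. Extrapolating until the next sample gives MSE at most $26a^{2M}/\gamma\le26\gamma^{-\theta^2}$. Estimating $\xi$ by zero, we get
$$D(S)\le\big(1+\sqrt{26}\,\gamma^{-\theta^2/2}\big)^2. \tag{9}$$

*Most times are good.* Let $R=\lceil\gamma^2/\rho\rceil$. Call $k$ *good* if $k\notin T$ and the elements of $(T\cup\{k\})\cap[k-2R,k]$ are distinct modulo $M$.

Choose $k$ uniformly from $[0,N)$ and $M$ uniformly from its range, independently of $T$, and let $N\to\infty$. The probability that $k\in T$ is at most $q+o(1)$. The expected size of the set above is at most $1+q(2R+1)+o(1)$, which stays bounded as $\rho\to0$. So its size exceeds $\rho^{-1/4}$ with probability $O(\rho^{1/4})$.

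Otherwise the set has at most $\rho^{-1/2}$ positive differences. Each is at most $2R$, and so has at most $2R\rho\le4\gamma^2$ divisors that are at least $1/\rho$. There are at least $\theta/\rho-1$ values of $M$. Consequently, the lower limit $P$ of the probability that $k$ is good tends to one as $\rho\to0$, uniformly in $T$.

*The error at a good time.* Condition on $T$. Reveal to the estimator all process noise of $u$, all $\xi_j$ with $j<k-2R$, and all $\xi_j$ with $j\in T\cap[k-2R,k-R)$. The values $\xi_j$ with $j\in(T\cup\{k\})\cap[k-R,k]$ are then conditionally independent. Each has conditional variance at least $1-\alpha^{2R}\ge1-e^{-\gamma}$. Moreover, $u_j$ equals $a^{j-k}u_k$ plus a known quantity. The posterior precision of $u_k$ is therefore at most
$$\Psi_k=a^{-2k}+\sum_{j\in T,\ j<k}c_{k-j}\,a^{-2(k-j)},\qquad c_i=\begin{cases}(1-e^{-\gamma})^{-1},&i\le R,\\ \gamma,&i>R.\end{cases}$$
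Given the revealed data, $\xi_k$ is independent of $u_k$ and of the samples. So the output error at a good time is at least $1-e^{-\gamma}+1/\Psi_k$.

Since $a^2-1\ge(1-\theta)\rho\ln\gamma$ and $a^{-2R}\le\gamma^{-(1-\theta)\gamma^2}$,
$$\bar\Psi:=\limsup_NE\,\Psi_k\le q\,\frac{(1-e^{-\gamma})^{-1}+\gamma a^{-2R}}{a^2-1}\le(1+o(1))\frac{1-\eta}{(1-\theta)\varepsilon}$$
as $\gamma\to\infty$, uniformly in $\rho$ and $T$. By Cauchy–Schwarz, $E[1_{\rm good}/\Psi_k]\ge\Pr(\text{good})^2/E\Psi_k$. Hence some $M$ satisfies
$$D(T)\ge P(1-e^{-\gamma})+P^2/\bar\Psi .$$
As $\rho\to0$ and then $\gamma\to\infty$, the lower limit of the right side is at least $1+\varepsilon(1-\theta)/(1-\eta)>1+\varepsilon$. The bound (9) tends to one. This proves (a).

*Proof of (b):* Let $M$ be a large perfect square and $\rho=1/M$. Take
$$A=\operatorname{diag}(a,0),\qquad a=M^{1/(16M)},\qquad C=(1,1),\qquad W=\operatorname{diag}(M^{-2},1),\qquad\Sigma_0=I .$$
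Now $z_k=u_k+\xi_k$, where $\xi$ is white with unit variance. Every policy has $D\ge1/2$, since this is the error when $u_k$ and $y_k$ are both known.

For an offline policy, the argument of (a) applies at every $k\notin T$ with $c_i=1/2$, after revealing only the process noise of $u$. It gives $\bar\Psi\le q/(2(a^2-1))\le4/(5\varepsilon)$. Thus
$$D(T)\ge1-q+\tfrac54\varepsilon(1-q)^2 .$$

The online policy encodes $u$ in its timing. At each positive multiple $k$ of $M$, let $\hat u$ be the average of $a^{k-j}y_j$ over $k-\sqrt M\le j<k$. Then $\hat u-u_k$ is Gaussian with variance $O(M^{-1/2})$. Put $i=\lfloor\sqrt M\hat u\rfloor$, and sample once in $[k,k+M)$, at time $t=k+(i\bmod M)$.

The estimator forms $\tilde u=a^{k-t}y_t$. Since $t$ depends only on measurements before $k$, the error $\tilde u-u_k$ is a mixture of centered Gaussians of bounded variance. So $f=\tilde u-i/\sqrt M$ has a bounded fourth moment.

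Let $\hat\imath$ be the integer congruent to $i$ modulo $M$ that is nearest to $\sqrt M\tilde u$. The estimator can compute it from $t$ and $y_t$. We have $|\hat\imath-i|\le2\sqrt M|f|$, and $\hat\imath=i$ unless $|f|\ge\sqrt M/2$. Hence $|\hat\imath-i|\le4f^2$, and $\hat\imath/\sqrt M$ estimates $u_k$ with MSE $O(M^{-1/2})$.

Extrapolating over $[k+M,k+2M)$ gives MSE $a^{4M}O(M^{-1/2})=O(M^{-1/4})$. Therefore $D(\pi)\le1+o(1)$, and (b) follows for large $M$. $\blacksquare$

*Remark:* A factor such as $h$ cannot be omitted from (3). The proof of (a) also works for $q=K\rho$ with any fixed $K$. It shows that the error of $T$ in $u$ alone is at least of order $(\ln\gamma)/K$, against $O(\gamma^{-\theta^2})$ for $S$. Rescaling the coordinate $u$ makes this error dominate $J$ without changing the output. Matching the state error then requires an overhead polynomial in $\gamma$.

## V. CONCLUSIONS

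For the long-run output error of an LTI system with a scalar sensor, optimizing the sampling times offline saves at most a factor of about $(\ln\gamma)/\varepsilon$ in rate over coin tossing, when $\gamma$ is large and $\varepsilon$ is small. In the worst case it saves this much over every model-independent schedule. When the error is not small compared with the noise, online policies add a term logarithmic in $1/\rho$, and this term is also attained up to a constant. Through the observer gain, the same comparison controls the state error and gives a guarantee for the greedy algorithm.

All of these guarantees use extra samples, and we make no claim at the exact budget. It remains open whether the greedy algorithm has a horizon-independent overhead for unstable systems, and whether an efficient model-dependent algorithm can avoid the factor $\ln\gamma$.

## APPENDIX

### PROOF OF LEMMA 1

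For an offline policy, $\delta_k$ is independent of $z$ given $(\mathcal E,U_{<k})$. Conditionally on $\delta_0,\dots,\delta_k$, all variables are Gaussian. If $\delta_k=1$, twice the information in the sample is
$$\ln\det\big(I+\sigma^{-2}\operatorname{Cov}(z_k\mid\mathcal E,U_{<k})\big)\le\ln\det(I+Z/\sigma^2).$$
Averaging over the decisions proves the claim.

For an online policy, we may assume $\rho_k>0$. Define a comparison law for $U_k$ given $\mathcal E$: with probability $1-\rho_k$ there is no sample, and otherwise the sample is Gaussian with mean $\hat z=E[z_k\mid\mathcal E]$ and covariance $Z+\sigma^2I$. The conditional mutual information is at most the expected log-likelihood ratio between the true law of $U_k$ given $(z,\mathcal E,U_{<k})$ and this law.

Under the true law, the absence of a sample has probability at most one. The part of the law on which there is a sample has density at most $(2\pi\sigma^2)^{-m/2}$, because $v_k$ is independent of $(z,\mathcal E,U_{<k})$. Put $\chi=(y_k-\hat z)'(Z+\sigma^2I)^{-1}(y_k-\hat z)$. Twice the information is then at most
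$$2(1-\rho_k)\ln\frac1{1-\rho_k}+2\rho_k\ln\frac1{\rho_k}+\rho_k\ln\det(I+Z/\sigma^2)+E[\delta_k\chi].$$
The first term is at most $2\rho_k$. The variable $\chi$ is chi-square with $m$ degrees of freedom, so $Ee^{\chi/4}=2^{m/2}$. By Jensen's inequality,
$$E[\chi\mid\delta_k=1]\le4\ln(2^{m/2}/\rho_k)\le2m+4\ln(1/\rho_k).$$
Adding these bounds proves the lemma. $\blacksquare$

### PROOF OF LEMMA 2

Let $Z_k^-=\operatorname{Cov}(z_k\mid\mathcal F_{k-1})$, $Z_k^+=\operatorname{Cov}(z_k\mid\mathcal F_k)$ and $\phi_k=\ln\det(I+Z_k^-/\lambda)$. Each eigenvalue $s$ of $Z_k^-$ corresponds to the eigenvalue $s^+=\lambda s/(\lambda+s)$ of $Z_k^+$. We have $\ln(1+s/\lambda)\ge s^+/\lambda$ and $1+s/\sigma^2\le(1+s/\lambda)(1+s^+/\sigma^2)$. Hence
$$\phi_k\ge d_k^\lambda/\lambda,\qquad\ln\det(I+Z_k^-/\sigma^2)\le\phi_k+\psi(d_k^\lambda). \tag{10}$$

Apply the chain rule in the order $U_0,\zeta_0,U_1,\zeta_1,\dots$:
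$$\sum_k\phi_k=2\mathsf I(z;\zeta)\le2\mathsf I(z;\zeta,U)=\sum_k\Big[2\mathsf I(z;U_k\mid\mathcal F_{k-1},U_{<k})+2\mathsf I(z;\zeta_k\mid\mathcal F_{k-1},U_{\le k})\Big].$$
By Lemma 1 and (10), the first term in the bracket is at most $\rho_k\phi_k+\rho_k\psi(d_k^\lambda)+b(\rho_k)$.

For the second term, the vector $\zeta_k-E[z_k\mid U_{\le k}]$ has second moment $m\lambda+d_k$, and $n_k$ is independent of $(z,\mathcal F_{k-1},U_{\le k})$. The Gaussian maximum entropy bound shows that this term is at most $m\ln(1+d_k/(m\lambda))\le d_k/\lambda$.

Move $\rho_k\phi_k$ to the left side, use the first inequality of (10), and multiply by $\lambda$. $\blacksquare$

### PROOF OF LEMMA 3

For $\tau\in[1/(2\lambda),1/\lambda]$, let $f(\tau)=N\big(J_N^{1/\tau}-J_N(\pi)\big)$. We show that
$$f(\tau)^2\le-4h^2L\,\frac{df}{d\tau}\qquad\text{whenever }f(\tau)>0. \tag{11}$$
This implies the lemma. Indeed, $f$ is nonincreasing. If $f(1/\lambda)>0$, then $1/f$ has derivative at least $1/(4h^2L)$ on the whole interval, so $f(1/\lambda)\le8h^2L\lambda$.

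Fix $\tau$ and use the reference sensor with noise variance $1/\tau$. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and $U_{\le k}$. Put
$$\tilde x_k=\bar x_k-E[\bar x_k\mid\mathcal F_k],\qquad g_k=E[\tilde x_k\mid\mathcal G_k].$$
The vector $x_k-\bar x_k$ is independent of $z_{\le k}$, the measurement and reference noises, and the seed, taken together. Hence $g_k=E[x_k\mid\mathcal G_k]-E[x_k\mid\mathcal F_k]$. Since $\mathcal G_k$ contains $U_{\le k}$,
$$f(\tau)\le\sum_kE|g_k|^2 .$$
Stack these vectors over $k<N$ as $\tilde x$ and $g$. Let $V=E\tilde x\tilde x'$ and $Y=Egg'$.

*Step 1: $f(\tau)^2\le L\operatorname{tr}(VY)$ if $f(\tau)>0$.* Let $\nu_0,\dots,\nu_{N-1}$ be the normalized innovations of $\zeta$. Let $\nu_N$ be a whitened version of $z-E[z\mid\mathcal F_{N-1}]$. These are independent standard Gaussian vectors. The vector $\tilde x_k$ is a linear function of them and is independent of $\mathcal F_k$. Therefore $\tilde x_k=\sum_{j>k}\Theta_{kj}\nu_j$ for a block matrix $\Theta$ with $\Theta\Theta'=V$.

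For $1\le j\le N$, put $\beta_j=E[\nu_j\mid\mathcal G_{j-1}]$. Since $g_k$ is $\mathcal G_{j-1}$-measurable for $j>k$,
$$\sum_kE|g_k|^2=\sum_kE[g_k'\tilde x_k]=E[g'\Theta\beta]\le\sqrt{\operatorname{tr}(VY)}\,\sqrt{E|\beta|^2}.$$
A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian law. Using this and then the chain rule twice,
$$\tfrac12E|\beta|^2\le\sum_{j=1}^N\mathsf I(\nu_j;U_{<j}\mid\nu_{<j})=\sum_{k<j\le N}\mathsf I(\nu_j;U_k\mid\nu_{<j},U_{<k})=\sum_{k<N}\mathsf I(\nu_{>k};U_k\mid\mathcal F_k,U_{<k}).$$
The vector $\nu$ is a function of $(z,\zeta)$, and $\zeta$ is independent of $U$ given $z$. So the last sum is at most $\sum_k\mathsf I(z;U_k\mid\mathcal F_k,U_{<k})\le L/2$.

*Step 2: $\operatorname{tr}(VY)\le2\|V\|_F^2$.* For $j\le k$, we have $Y_{kj}=E[\tilde x_kg_j']$. By symmetry of $Y$, it follows that $\|Y\|_F^2\le2\|E\tilde xg'\|_F^2$. If $(\tilde x^\circ,g^\circ)$ is an independent copy of $(\tilde x,g)$, Cauchy–Schwarz gives
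$$\|E\tilde xg'\|_F^2=E\big[(\tilde x'\tilde x^\circ)(g'g^\circ)\big]\le\|V\|_F\|Y\|_F .$$
Hence $\|Y\|_F\le2\|V\|_F$, and $\operatorname{tr}(VY)\le\|V\|_F\|Y\|_F\le2\|V\|_F^2$.

*Step 3: $\|V\|_F^2\le-2h^2\,df/d\tau$.* For $i\le k$, we have $E[\tilde x_kz_i']=\operatorname{Cov}(x_k,z_i\mid\mathcal F_k)=Q_{ki}$. Thus, for $j\le k$,
$$V_{kj}=E[\tilde x_k\bar x_j']=\sum_{i\le j}Q_{ki}H_{ji}' .$$
Every leading section of $H$ has norm at most $h$, so $\sum_{j\le k}\|V_{kj}\|_F^2\le h^2\sum_{i\le k}\|Q_{ki}\|_F^2$. Sum over $k$, and use the symmetry of $V$ and (1).

The three steps together give (11). $\blacksquare$

### PROOF OF LEMMA 4

Let $\Pi$ be the limiting prediction covariance of the reference filter, and put
$$Z=C\Pi C',\qquad\Pi^+=\Pi-\Pi C'(Z+\lambda I)^{-1}C\Pi .$$
Then $\Pi=A\Pi^+A'+W$, $J^\lambda=\operatorname{tr}\Pi^+$ and $D^\lambda=\operatorname{tr}C\Pi^+C'$. Every eigenvalue $s$ of $Z$ satisfies
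$$\frac{s+\sigma^2}{s+\lambda}\le\frac{s}{s+\lambda}+\frac{\sigma^2}\lambda\le\frac{D^\lambda+\sigma^2}{\lambda}\le q .$$
Therefore $q(Z+\sigma^2I)^{-1}\succeq(Z+\lambda I)^{-1}$.

With $K=\Pi C'(Z+\sigma^2I)^{-1}$, define the monotone affine map
$$\mathcal U(P)=(1-q)P+q\big[(I-KC)P(I-KC)'+\sigma^2KK'\big].$$
Then $\mathcal U(\Pi)=\Pi-q\Pi C'(Z+\sigma^2I)^{-1}C\Pi\preceq\Pi^+$, and so $\mathcal U(c\Pi)\preceq c\Pi^+$ for $c\ge1$.

Let $P_k^-$ and $P_k^+$ be the random prediction and filtering covariances under $\mathcal B_q$. The decision $\delta_k$ is independent of $P_k^-$, and the Kalman gain is optimal. Hence $EP_k^+\preceq\mathcal U(EP_k^-)$.

Choose $\mu\in(0,1]$ with $W\succeq\mu\Pi$. If $EP_k^-\preceq c\Pi$ with $c\ge1$, then $EP_k^+\preceq c\Pi^+$ and
$$EP_{k+1}^-\preceq c\Pi-(c-1)W\preceq\big(1+(c-1)(1-\mu)\big)\Pi .$$
Starting from any $c\ge1$ with $\Sigma_0\preceq c\Pi$, we obtain $EP_k^+\preceq c_k\Pi^+$ with $c_k\to1$. Both claims follow by taking traces. $\blacksquare$

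## REFERENCES

[1] D. Hartman and J. S. Baras, "Near-optimal solution to the non-uniform sampling problem in Kalman filtering," *IEEE Conference on Decision and Control*, 2019.

[2] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming* 14, 1978.

[3] S. T. Jawaid and S. L. Smith, "Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems," *Automatica* 61, 2015.

[4] P. Singh, M. Chen, L. Carlone, S. Karaman, E. Frazzoli and D. Hsu, "Supermodular mean squared error minimization for sensor scheduling in optimal Kalman filtering," *American Control Conference*, 2017.

[5] L. F. O. Chamon, G. J. Pappas and A. Ribeiro, "Approximate supermodularity of Kalman filter sensor selection," arXiv:1912.03799.

[6] A. Kohara, K. Okano, K. Hirata and Y. Nakamura, "Sensor placement minimizing the state estimation mean square error: Performance guarantees of greedy solutions," arXiv:2004.04355.

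[7] L. Ye, S. Roy and S. Sundaram, "On the complexity and approximability of optimal sensor selection for Kalman filtering," arXiv:1711.01920.

[8] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," *Journal of Machine Learning Research* 20, 2019.

[9] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," arXiv:2310.17031.

[10] J. Le Ny, E. Feron and M. A. Dahleh, "Scheduling continuous-time Kalman filters," *IEEE Transactions on Automatic Control* 56, 2011.

[11] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Transactions on Automatic Control* 49, 2004.

[12] H. Choe and S. Han, "Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics," arXiv:2604.21302.

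[13] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *IEEE Conference on Decision and Control*, 2002.

[14] M. Rabi, G. V. Moustakides and J. S. Baras, "Adaptive sampling for linear state estimation," arXiv:0904.4358.

[15] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh, "A universal sampling method for reconstructing signals with simple Fourier transforms," arXiv:1812.08723.

[16] Y. Chen, A. Goldsmith and Y. C. Eldar, "On the minimax capacity loss under sub-Nyquist universal sampling," arXiv:1304.7751.

[17] T. E. Duncan, "On the calculation of mutual information," *SIAM Journal on Applied Mathematics* 19, 1970.

[18] J. Lehec, "Representation formula for the entropy and functional inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49, 2013.

[19] E. I. Silva and S. A. Pulgar, "Control of LTI plants over erasure channels," *Automatica* 47, 2011.

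[20] Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," arXiv:2207.06503.

[21] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Transactions on Automatic Control* 65, 2020.

[22] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*, Prentice-Hall, 1979.
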